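# Learning Concepts That Are Piecewise Horn

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the examples a teacher labels "+" form a union of Horn theories, and that the same is true of the examples labeled "−" and of those labeled "?". We show that every such concept can be learned in quasi-polynomial time, under any distribution, with membership queries. If $m$ theories over $n$ variables are used in all, the time is $(m\log n)^{O(\log^5 n)}$, whatever the lengths of the theories. The class contains Horn sentences and the functions having both a short DNF and a short CNF, and it is closed under boolean operations. As consequences, we learn in quasi-polynomial time any boolean function of polylogarithmically many Horn sentences and decision trees, and the agreement of any number of Horn sentences whose union has a short CNF. Horn theories are the sets closed under componentwise AND, and we determine which operations can take the place of AND. Quasi-polynomial learning is possible for every boolean operation that depends on at least two arguments, and is impossible for every other nonconstant operation.

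## 1 Introduction

A central aim of computational learning theory is to find out which forms of knowledge can be acquired by observing and questioning a teacher. In the boolean domain, two of the strongest answers are that Horn sentences are learnable [AFP92], and that a function is learnable whenever it has both a short DNF and a short CNF [Bsh95]. The two algorithms have little in common, and neither class contains the other.

Frazier, Goldman, Mishra and Pitt [FGMP96] considered a teacher who speaks for a panel of experts, answering "+" or "−" when the experts are unanimous and "?" otherwise. When the experts hold Horn sentences, this leads to disjunctions of Horn sentences, which they call formulas in *disjunctive Horn form* (DHF). They showed that learning such an agreement is as hard as learning DNF, and they left even the case of two experts open.

Their reduction has an instructive feature. In any agreement of Horn sentences, the "+" examples and the "?" examples have short DHF formulas. Only the "−" examples may fail to have one. It is natural to ask whether this is the only source of difficulty: can a concept be learned whenever *each* of its labels has a short DHF? Both classical results are special cases of this question. In general, however, such a concept is a depth-three formula whose DNF and CNF may both be exponentially long.

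In this paper we answer the question affirmatively, with a quasi-polynomial running time. After reviewing related work in Section 2, we define in Section 3 the *Horn cover number* of a concept, which is the least number of Horn theories, each carrying a single label, that cover the example space.

In Section 4 we give the learning algorithm. It makes no attempt to find the theories or their clauses. We first show that the labels of almost all the examples in a list can be computed, by semidefinite programming, from the labels of their pairwise intersections. This reduces the classification of one example to the classification of several smaller ones. Used naively, the reduction could recurse to depth $n$. The main work is to show that, with two kinds of reweighting, polylogarithmic depth suffices. We then apply the result to agreements and to boolean combinations of known learnable classes.

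In Section 5 we show that neither the cover of every label nor the membership queries can be given up without learning general DNF. In Section 6 we treat covers by 2-CNF formulas and by affine subspaces, and so obtain a complete classification of the closure operations for which a theorem of this kind holds. Section 7 gives a summary and some open problems.

## 2 Background and Related Work

**Boolean formulas:** The example space is $\{0,1\}^n$, with $n\ge2$, ordered componentwise. The componentwise AND $x\wedge y$ is the *intersection* of $x$ and $y$. A *Horn sentence* is a CNF with at most one unnegated literal in each clause. It is well known that a set of examples is the set of models of a Horn sentence if and only if it is closed under intersection. We call such a set a *Horn set*. Every subcube is a Horn set, and so is the common part of two Horn sets.

For a set $F$ of boolean concepts, $\mathrm{Agree}_F(x)$ is "+" if every member of $F$ accepts $x$, "−" if none does, and "?" otherwise. We identify the labels "+" and "−" with $+1$ and $-1$.

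**Standard learning models:** We work in the distribution-free PAC model [Val84] with membership queries (PAC-memb). The learner receives labeled examples from an unknown distribution and may ask for the label of any example. With probability at least $1-\delta$ it must output a hypothesis with error at most $\epsilon$. It is given an upper bound $m$ on the complexity of the target. The hypothesis may be any program that runs within the stated time bound. Throughout, time bounds for learning omit a factor $\mathrm{poly}(1/\epsilon,\log(1/\delta))$, and *quasi-polynomial* means $2^{\mathrm{polylog}}$ in the remaining parameters.

**Related work on learning with membership queries:** Angluin, Frazier and Pitt [AFP92] learn Horn sentences in polynomial time, and the idea of querying the intersection of two examples comes from their algorithm. Bshouty [Bsh95] learns any function in time polynomial in its DNF and CNF sizes together. His is the case of our problem in which all the covering sets are subcubes. Both algorithms learn exactly, and both are faster than ours on the classes they handle. Guijarro, Lavín and Raghavan [GLR01] studied decision lists whose tests are monotone monomials, another special case, and learned some restricted forms of them. Yang, Blum and Carbonell [YBC13] considered a teacher who says whether two examples satisfy a common term. Our learner has no such information.

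For polynomial-size DNF, the algorithm of Klivans and Servedio [KS04] takes time $2^{\tilde O(n^{1/3})}$. Alman, Nadimpalli, Patel and Servedio [ANPS25] use queries to obtain quasi-polynomial time when all the terms have the same length. For general depth-three circuits, recent work aims at savings over brute force [CFPS26]. We know of no previous subexponential distribution-free algorithm for the class studied here.

**Related work on the techniques:** Feder, Hell, Klein and Motwani [FHKM03] observed that any two partitions of a graph into a "sparse" and a "dense" part must nearly coincide. Lemma 4 is an efficient, approximate version of this observation. It uses a relaxation in the style of Lovász [Lov79] and of Lovász and Schrijver [LS91]. We turn it into a predictor by the leave-one-out argument of [HLW94]. We also use boosting [FS97, SS99] and Occam's razor [BEHW87].

## 3 The Cover Number of a Concept

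An operation $g:\{0,1\}^k\to\{0,1\}$ acts on examples componentwise. A set of examples is *$g$-closed* if $g$, applied to any $k$ of its members (not necessarily distinct), gives a member.

**Definition 1** *A $g$-cover of a concept $f$ is a family of $g$-closed sets whose union is $\{0,1\}^n$ and on each of which $f$ is constant. The least size of a $g$-cover is denoted $\mathrm{cov}_g(f)$. We call $\mathrm{cov}_\wedge(f)$ the Horn cover number of $f$.*

The sets may overlap, and no charge is made for describing them. For boolean $f$, the Horn cover number is the least total number of disjuncts in a DHF for $f$ and a DHF for its negation.

**Lemma 1**
1. *A Horn sentence with $s$ clauses has Horn cover number at most $s+1$.*
2. *A function with an $s$-term DNF and an $s'$-clause CNF has Horn cover number at most $s+s'$. A decision tree with $s$ leaves has Horn cover number at most $s$.*
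3. *A decision list with $s$ tests, each a monotone monomial, has Horn cover number at most $s+1$.*
4. *For any function $\phi$, $\ \mathrm{cov}_\wedge(\phi(f_1,\dots,f_k))\le\prod_i \mathrm{cov}_\wedge(f_i)$.*

**Proof:** The examples that satisfy a term, falsify a clause, or reach a leaf form a subcube. This gives Parts 1 and 2. If two examples satisfy a monotone monomial then so does their intersection, and the same holds if both falsify it. Hence the examples that leave a list at a given place form a Horn set, which gives Part 3. For Part 4, choose one set from each cover in every possible way and take their common part. □

For instance, let $f$ be the exclusive-or of a variable $z$ with $x_1x_2\vee x_3x_4\vee\dots\vee x_{2s-1}x_{2s}$. Its Horn cover number is at most $2s+2$, while its DNF and CNF sizes are both at least $2^s$.

**Lemma 2** *Let $F$ consist of $k$ Horn sentences with $s$ clauses in all, and suppose that their union has a CNF with $c$ clauses. Then $\mathrm{cov}_\wedge(\mathrm{Agree}_F)\le 1+ks+c$.*

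**Proof:** The "+" examples form one Horn set, and the "−" examples form $c$ subcubes. An example is labeled "?" exactly when it satisfies one of the $k$ sentences and falsifies one of the $s$ clauses. Each choice of a sentence and a clause defines a Horn set. □

## 4 Positive Results for Horn Covers

We state the main result of the paper.

**Theorem 3** *The concepts $f:\{0,1\}^n\to\{+,-,?\}$ with $\mathrm{cov}_\wedge(f)\le m$ are PAC-memb learnable in time $(m\log n)^{O(\log^5 n)}$. Every membership query is an intersection of random examples.*

A cover of $f$ is also a cover of the indicator function of each label, and we can learn these three functions separately with parameters $\epsilon/3$ and $\delta/3$. We therefore assume from now on that $f$ takes the values $\pm1$.

### 4.1 Recovering Labels from Intersections

Let $E$ be a family of three-element subsets of $[t]=\{1,\dots,t\}$. A labeling of $[t]$ by $\pm1$ is *$m$-compatible* with $E$ if $[t]$ can be partitioned into at most $m$ parts, each carrying one label, so that every triple inside a positive part belongs to $E$ and no triple inside a negative part does. Pairs would suffice for this section. We use triples so that the same lemma serves in Section 6.

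**Lemma 4** *There is a deterministic polynomial-time algorithm Decode that, given $E$ and $m$, outputs a labeling of $[t]$ differing in at most $6m^2$ places from every labeling that is $m$-compatible with $E$.*

**Proof:** Introduce a variable $z_S$ for each $S\subseteq[t]$ with $|S|\le3$. Fix $z_\emptyset=m$, and fix $z_S=0$ for every triple $S\notin E$. Form the matrices
$$M_0=(z_{S\cup T}),\qquad M_p=(z_{S\cup T\cup\{p\}})\quad(p\in[t]),$$
where $S$ and $T$ range over $\emptyset,\{1\},\dots,\{t\}$. Define variables $z'_S$ and matrices $M'_0,M'_p$ in the same way for the complement of $E$, with $z'_{\{i\}}$ standing for $1-z_{\{i\}}$.

Let $\eta=1/(t+2)^2$. Decode looks for values of the free variables in $[-1,2]$ such that every eigenvalue of each of these matrices is at least $-\eta$. It labels $i$ positive if and only if $z_{\{i\}}\ge 1/2$.

Suppose there is a compatible labeling, and fix its partition. Pad the positive parts with empty parts until there are $m$ of them, and let $z_S$ be the number that contain $S$. Define $z'_S$ from the negative parts in the same way. Each matrix is then a sum of matrices $vv^{\mathsf T}$, where $v=(1,\mathbf 1_P)$ for a part $P$, and so is positive semidefinite. Changing each free variable by at most $\eta/(t+1)$ moves the eigenvalues by at most $\eta$. Thus the feasible region is a bounded convex set that contains a ball of radius $1/\mathrm{poly}(t)$ and has a polynomial-time separation oracle. The ellipsoid method finds a point of such a set in polynomial time [GLS88]. If no point is found within that time, Decode outputs an arbitrary fixed labeling.

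Now consider any feasible point and any negative part $P$. Put $s=\sum_{p\in P}z_{\{p\}}$, and for $p\in P$ put $s_p=\sum_{i\in P\setminus\{p\}}z_{\{p,i\}}$. Evaluate the quadratic form of $M_p$ at $(1,-\mathbf 1_{P\setminus\{p\}})$. The variables for triples inside $P$ vanish, so the value is $z_{\{p\}}-2s_p+s_p$. Hence $s_p\le z_{\{p\}}+\eta t$. Evaluating the form of $M_0$ at $(2,-\mathbf 1_P)$ then gives
$$-\eta(t+4)\ \le\ 4m-4s+\Big(s+\sum_{p\in P}s_p\Big)\ \le\ 4m-2s+\eta t^2 .$$
So $s\le 2m+\frac12$. Every $z_{\{i\}}$ is a diagonal entry and is therefore at least $-\eta$. It follows that at most $2(s+\eta t)\le 6m$ members of $P$ are labeled positive. The same argument with $z'$ applies to each positive part, and there are at most $m$ parts in all. □

We use Decode to predict the label of an example $u$ from *helpers* $p_1,\dots,p_{t-1}$. The procedure Predict inserts $u$ among the helpers at a uniformly random position. It puts a triple of positions in $E$ if the three pairwise intersections of the corresponding examples are all positive. It then returns the label that Decode assigns to the position of $u$. Observe that the answer depends on $u$ only through the values $f(u\wedge p_i)$.

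**Corollary 5** *If $\mathrm{cov}_\wedge(f)\le m$, and $u$ and the helpers are drawn independently from one distribution, then Predict errs with probability at most $6m^2/t$.*

**Proof:** Assign each position to a set of the cover that contains its example. This partition shows that the true labeling is $m$-compatible with $E$, so at most $6m^2$ positions are mislabeled. The position of $u$ is uniform and independent of the list. □

### 4.2 A General Technique for Fitting a Sample

We record two standard tools in the form that we need. A hypothesis *fits* a set $X$ if it agrees with $f$ on $X$. A function $h$ with values in $\{-1,0,1\}$ has *advantage* $\mathbf E_\mu[hf]$ under a distribution $\mu$.

**Lemma 6** *Let $|X|\le N$ and $0<\gamma\le1$. Suppose that for any distribution on $X$ we can find a function with advantage at least $\gamma$. Then $T=\lfloor4\gamma^{-2}\ln N\rfloor+1$ such functions can be found, one after another, whose sum has the sign of $f$ throughout $X$.*

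**Proof:** Give each $x\in X$ weight 1. In each round, find $h$ for the normalized weights and multiply the weight of $x$ by $1-\frac\gamma2h(x)f(x)$. After $T$ rounds the total weight is at most $Ne^{-\gamma^2T/2}$. An example with at least as many wrong votes as right ones would have weight at least $(1-\gamma^2/4)^{T/2}\ge e^{-\gamma^2T/4}$, which exceeds the total. □

**Lemma 7** *Let $a\ge2$ and $k\ge1$. Suppose that any $N\ge3$ examples can be fitted, in expected time $(a\ln N)^k\,\mathrm{poly}(N)$, by a hypothesis of at most $(a\ln N)^k$ bits that can be evaluated in time polynomial in that bound. Then $f$ can be learned in time $(ak)^{O(k)}$.*

**Proof:** Since $\ln N\le 2kN^{1/(2k)}$, the hypothesis has at most $b=(2ak)^k\sqrt N$ bits. The probability that some such hypothesis with error above $\epsilon$ fits $N$ random examples is at most $2^{b+1}e^{-\epsilon N}$. This is below $\delta/2$ for some $N=O\big((2ak)^{2k}/\epsilon^2+\ln(2/\delta)/\epsilon\big)$. To bound the worst-case time, stop the fitting procedure after twice its expected time, and try up to $\lceil\log_2(2/\delta)\rceil$ times. □

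### 4.3 Learning Concepts with Small Horn Covers

Before giving the details we describe the plan. Predict replaces $x$ by intersections of two examples. Applied again, with helpers that are themselves such intersections, it replaces these by intersections of four, and so on. After logarithmically many levels, each helper is an intersection of more than $n$ examples.

We keep weights on the coordinates. If all the final helpers set a noticeable weight of coordinates to 0, then we have reduced the problem to smaller ones. If not, then the zeros of many examples are crowded into a set of small weight, and we make progress on those examples by raising the weight of that set. A single potential function measures both kinds of progress.

The difficulty is that errors at the lower levels are magnified on the way up. We must therefore make Predict very accurate while distorting the distribution of the helpers by only a bounded amount. We use the following parameters:
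$$L=\lceil\log_2 n\rceil+2,\quad q=8mL,\quad K=4q^2,\quad t=6m^2K,\quad r=6L,$$
$$R=K^r,\qquad \beta=\frac1{3L},\qquad \gamma=q^{-25L^2}.$$
Note that $2^{L-1}>n$, that $rt\le q^5$, and that $R\le q^{18L}$.

For a tuple $\tau$ of examples, $\wedge\tau$ denotes the intersection of its entries. For distributions, $H\le R\,D$ means that $H(\tau)\le R\,D(\tau)$ for every $\tau$. Given distributions $H_1,\dots,H_r$ on tuples, a *vote* on $u$ consists of $r$ independent runs of Predict. The helpers of the $j$th run are the intersections of $t-1$ independent tuples from $H_j$. The result is the majority answer, with ties going to "+".

**Lemma 8** *For every distribution $D$ on tuples of length at most $2^L$, there are distributions $H_1,\dots,H_r$ such that:*
1. *$H_j\le R\,D$ for each $j$.*
2. *If $\tau$ is drawn from $D$, a vote on $\wedge\tau$ is wrong with probability at most $q^{-r}$.*
3. *If $D$ can be sampled in expected time $c$, then each $H_j$ can be sampled, using membership queries, in expected time $q^{O(L^2)}c$.*

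**Proof:** We define the distributions in order. Once $H_j$ is defined, let $e_j(\tau)$ be the probability that the $j$th run errs on $\wedge\tau$. Put
$$W_j(\tau)=\prod_{i<j}\big(1+(K-1)e_i(\tau)\big),\qquad H_j(\tau)=\frac{D(\tau)\,W_j(\tau)}{\mathbf E_D[W_j]}.$$
Part 1 holds because $1\le W_j\le R$.

By Corollary 5, $\mathbf E_{H_j}[e_j]\le 1/K$, and so $\mathbf E_D[W_{j+1}]\le2\,\mathbf E_D[W_j]$. By independence, $W_j(\tau)$ is the expectation of $K^e$, where $e$ is the number of errors in the first $j-1$ runs. Markov's inequality now shows that at least $r/2$ of the $r$ runs err with probability at most $2^r/K^{r/2}=q^{-r}$. This is Part 2.

To sample $H_j$, draw $\tau$ from $D$ and perform the first $j-1$ runs on $\wedge\tau$, sampling their helpers recursively. Count the errors $e$ by querying $f(\wedge\tau)$. Accept $\tau$ with probability $K^{e-r}$, and otherwise start again. The accepted tuple has distribution $H_j$, and the expected number of attempts is at most $R$. Each attempt uses at most $rt$ samples from $D,H_1,\dots,H_{j-1}$. By induction on $j$, the expected time is at most $(2rtR)^r(c+\mathrm{poly}(n,t))=q^{O(L^2)}c$. □

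Fix an example $y$, and a probability distribution $w$ that gives positive weight to exactly the coordinates where $y$ is 1. For $x\le y$ let
$$Z(x)=\{i: y_i=1,\ x_i=0\}.$$
A set $B$ of coordinates is *light* if $w(B)\le\beta$. It *catches* $x$ if $|Z(x)\cap B|\ge|Z(x)|/L$.

A *voting tree* is a complete tree of depth $L$ in which each internal node has $r(t-1)$ children. Each edge carries a helper $p\le y$, and the edges leaving a node are divided into $r$ groups of $t-1$. For each group we store an insertion position and the labels of the pairwise intersections of its helpers. For a node $v$, let $y_v$ be the intersection of $y$ with the helpers on the path from the root to $v$.

On input $x\le y$, a leaf $v$ has the value $f(x\wedge y_v)$. An internal node $v$ takes a vote on $u=x\wedge y_v$ with its stored helpers and positions, using the values of its children in place of the labels $f(u\wedge p)$. The tree outputs the value of its root. It has at most $q^{5L}$ leaves and at most $q^{5L}$ internal nodes.

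**Lemma 9** *Let $\mu$ be a distribution on a set of at most $N$ examples below $y$. In expected time $q^{O(L^3)}\mathrm{poly}(N)$ we can find one of the following:*

*(a) a light set $B$ that catches examples of total probability at least $\gamma$;*

*(b) a voting tree with error at most $1/4$ under $\mu$, in which $Z(y_v)$ is not light for any leaf $v$.*

**Proof:** Let $D_0=\mu$. Given a distribution $D_\ell$ on tuples of length $2^\ell$, let $H_{\ell,1},\dots,H_{\ell,r}$ be the distributions supplied by Lemma 8, and let $\bar H_\ell$ be their average. Let $D_{\ell+1}=D_\ell\times\bar H_\ell$, where the two tuples are concatenated. Thus
$$D_{\ell+1}\le R\,(D_\ell\times D_\ell).\tag{1}$$
For $\ell<L$, all of these distributions can be sampled in expected time $q^{O(L^3)}\mathrm{poly}(N)$.

A *trial* draws one tuple $\sigma_\ell$ from each $D_\ell$ with $\ell<L$, and tests whether $Z(\wedge\sigma_\ell)$ satisfies (a). It also draws a voting tree and tests, by membership queries, whether the tree satisfies (b). In this tree, each edge in the $j$th group below a node of depth $\ell$ receives an independent tuple from $H_{\ell,j}$, whose intersection is its helper. The insertion positions are uniform and independent. It suffices to show that a trial succeeds with probability at least $\gamma$.

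We first bound the error of the tree. Call an internal node $v$ *faulty* for $x$ if its vote differs from $f(x\wedge y_v)$ when every child $v'$ supplies the correct label $f(x\wedge y_{v'})$. If no node is faulty, the tree outputs $f(x)$. Draw $x$ from $\mu$, and choose $v$ uniformly among the nodes of depth $\ell$. Then $x$, followed by the tuples on the path to $v$, has distribution $D_\ell$, and it is independent of the choices made for the vote at $v$. By Lemma 8, $v$ is faulty with probability at most $q^{-r}$. The expected error of the tree is therefore at most $q^{5L-r}=q^{-L}\le1/16$. So with probability at least $3/4$ its error is at most $1/4$.

Call a tuple $\tau$ light if $Z(\wedge\tau)$ is light, and let $\lambda$ be the probability that a tuple from $D_{L-1}$ is light. There are two cases.

*Case 1: $\lambda\le 1/(4Rq^{5L})$.* The tuple on each edge entering a leaf is light with probability at most $R\lambda$. With probability at least $3/4$ none of these tuples is light, and then $Z(y_v)$ is not light for any leaf $v$. Hence the tree satisfies (b) with probability at least $1/2$.

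*Case 2: $\lambda>1/(4Rq^{5L})$.* Let $\tau$ be a light tuple of length $2^{L-1}$. Each coordinate is a zero of exactly one entry for at most one position of $\tau$. Since $2^{L-1}>n$, there is a position $a$ such that every element of $Z(\tau_a)$ is also a zero of an entry in some other position.

Divide the positions into halves, quarters, and so on. For $0\le\ell\le L-2$, the block of length $2^\ell$ containing $a$ has a *sibling*, namely the other half of the next larger block. These $L-1$ siblings contain all the positions except $a$. Hence for one of them, the subtuple $\sigma$ that it holds is such that $Z(\wedge\sigma)$ catches $\tau_a$. Being part of $\tau$, the tuple $\sigma$ is light.

There are at most $2^LL$ pairs $(a,\ell)$. So for some fixed pair, the event "$\sigma$ is light and $Z(\wedge\sigma)$ catches $\tau_a$" has probability at least $\lambda/(2^LL)$ under $D_{L-1}$.

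By (1), each half of a tuple from $D_{j+1}$ has distribution at most $R\,D_j$. So the block of length $2^{\ell+1}$ containing $a$ has distribution at most
$$R^{L-2-\ell}D_{\ell+1}\le R^{L-1-\ell}(D_\ell\times D_\ell).$$
Likewise, each entry of a tuple from $D_\ell$ has distribution at most $R^\ell\mu$. The pair $(\tau_a,\sigma)$ therefore has distribution at most $R^{L-1}(\mu\times D_\ell)$. Consequently, for $x$ and $\sigma$ drawn *independently* from $\mu$ and $D_\ell$,
$$\Pr[\sigma\text{ is light and }Z(\wedge\sigma)\text{ catches }x]\ \ge\ \frac{\lambda}{2^LL\,R^{L-1}}\ >\ \frac1{4\cdot2^LL\,q^{5L}R^L}\ \ge\ 2\gamma .$$
The last step uses $8\cdot2^LL\le q^{L+1}$ and $R^L\le q^{18L^2}$. The conditional probability of this event given $\sigma$ lies in $[0,1]$ and has mean at least $2\gamma$, so it is at least $\gamma$ with probability at least $\gamma$. Thus $Z(\wedge\sigma_\ell)$ satisfies (a) with probability at least $\gamma$. □

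The algorithm is given in Figure 1. In a call Fit$(X,y,w,d)$, every $x\in X$ satisfies $x\le y$ and $|Z(x)|\le d$.

> **Fit**$(X,y,w,d)$
>
> 1. If $X\subseteq\{y\}$, return a constant that fits $X$.
> 2. Let $X_0=\{x\in X:|Z(x)|\le d/2\}$ and $X_1=X\setminus X_0$. Let $h_0=\mathrm{Fit}(X_0,y,w_0,d/2)$, where $w_0$ is uniform on the coordinates at which $y$ is 1.
> 3. Fit $X_1$ by a hypothesis $h_1$, using Lemma 6. (If $X_1$ is empty, let $h_1$ be constant.) For each distribution $\mu$ that arises, apply Lemma 9 and proceed as follows.
>    - (a) If it returns a set $B$, obtain $w'$ from $w$ by doubling the weights in $B$ and normalizing. Call Fit$(X',y,w',d)$, where $X'$ consists of the members of $X_1$ that $B$ catches. Use the function that follows the resulting hypothesis on examples caught by $B$ and is 0 elsewhere.
>    - (b) If it returns a tree, then for each leaf $v$ let $h_v=\mathrm{Fit}(\{x\wedge y_v:x\in X_1\},y_v,w_v,d)$. Here $w_v$ is $w$ restricted to the coordinates at which $y_v$ is 1, and normalized. Use the function computed by the tree when each leaf $v$ has the value $h_v(x\wedge y_v)$.
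> 4. Return the hypothesis that follows $h_0$ when $|Z(x)|\le d/2$ and follows $h_1$ otherwise.

Figure 1: Fitting a sample of a concept with a small Horn cover. If $y_v=0^n$, the call for $v$ ends in Step 1 and $w_v$ is not needed.

**Proof of Theorem 3:** On a sample $X$ of size $N$ we call Fit$(X,1^n,w,n)$ with $w$ uniform. Assume inductively that the recursive calls fit their sets. The function used in Step 3(a) then has advantage at least $\gamma$. In Step 3(b) every leaf has its correct value on all of $X_1$, so the advantage is at least $1/2$. Thus Lemma 6 applies, and the hypothesis returned fits $X$.

It remains to bound the depth of the recursion. A call that gets past Step 1 has $d\ge1$. So along any chain of calls, $d$ is halved at most $\log_2n+1$ times. Consider a stretch of the chain on which $d$ is constant. It begins with uniform weights, and each later call in it is made in Step 3. For an example $x$ of a call with weights $w$, define
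$$\Psi(x)=\sum_{i\in Z(x)}\Big(1+\ln\frac1{w_i}\Big).$$
This is never negative, and in the first call of the stretch it is at most $d(1+\ln n)$. Choose an example of the last call and trace it back through the stretch. We claim that each step lowers its potential by at least $\beta|Z(x)|$, where $x\in X_1$ is the example before the step.

In Step 3(a), normalizing raises each term by at most $\ln(1+\beta)\le\beta$, and doubling lowers at least $|Z(x)|/L$ terms by $\ln2$. The net decrease is at least $(3\ln2-1)\beta|Z(x)|\ge\beta|Z(x)|$.

In Step 3(b), the terms with $i\in Z(y_v)$ disappear, and each of them was at least 1. Since $Z(y_v)$ is not light, each remaining weight grows by a factor of at least $1/(1-\beta)$. So each remaining term falls by at least $\beta$. This proves the claim.

Members of $X_1$ have $|Z(x)|>d/2$, so a stretch has at most $2(1+\ln n)/\beta=O(L^2)$ steps. The recursion therefore has depth $O(L^3)$.

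Each call works on at most $N$ examples and makes at most $1+Tq^{5L}=q^{O(L^2)}\ln N$ recursive calls, where $T$ is as in Lemma 6. Apart from these calls, it takes expected time $q^{O(L^3)}\mathrm{poly}(N)$ and contributes $q^{O(L^2)}\ln N$ bits to the hypothesis. The hypothesis is evaluated deterministically and without queries, since the labels of the intersections of helpers are stored in it. Lemma 7 now applies with $a=q^{O(L^2)}$ and $k=O(L^3)$, and gives time $q^{O(L^5)}=(m\log n)^{O(\log^5n)}$. Finally, every example that the algorithm queries is formed from the sample by intersections. □

### 4.4 Learning Agreements and Boolean Combinations

The following are immediate from Theorem 3 and Lemmas 1 and 2.

**Corollary 10** *The agreement of $k$ Horn sentences with $s$ clauses in all, whose union has a CNF with $c$ clauses, is PAC-memb learnable in time $((1+ks+c)\log n)^{O(\log^5n)}$.*

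Multiplying out the sentences shows that $c\le s^k$. So the time is quasi-polynomial for every panel of polylogarithmically many experts. It is also quasi-polynomial for larger panels whenever $c$ is. One example is a panel whose members share a common theory and differ only over which of $b$ further clauses they accept, where $b$ is polylogarithmic. In this case $c\le s+2^b$.

**Corollary 11** *The following are PAC-memb learnable in quasi-polynomial time:*
1. *the functions $f$ such that both $f$ and its negation have DHF formulas with polynomially many disjuncts;*
2. *arbitrary boolean functions of polylogarithmically many polynomial-size Horn sentences, decision trees, and decision lists of monotone monomials.*

## 5 Negative Results

We check that each ingredient of Theorem 3 is needed. The first two observations are known reductions restated in our terms.

**Observation 12** *If Theorem 3 held when only the positive examples are covered by $m$ Horn sets, or if Corollary 10 held with no dependence on $c$, then DNF would be PAC-memb learnable in quasi-polynomial time.*

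**Proof:** Each term of a DNF is a Horn sentence. Moreover, the agreement of the terms together with the false sentence labels an example "?" exactly when the DNF accepts it [FGMP96]. □

**Observation 13** *If Theorem 3 held without membership queries, then DNF would be PAC learnable in quasi-polynomial time.*

**Proof:** Adding a new variable for each negated literal turns random examples of a DNF into random examples of a monotone DNF [KLPV87]. A monotone DNF with $s$ terms has Horn cover number at most $s+1$ by Lemma 1. □

**Observation 14** *If $g$ returns one of its arguments, or the negation of one, then learning the concepts with $\mathrm{cov}_g(f)\le2$ requires $\Omega(2^n)$ examples and queries.*

**Proof:** Give each pair of complementary examples an independent random label. Both label classes are $g$-closed. A learner that has seen at most $2^{n-2}$ labels knows nothing about half of the pairs, so its expected error under the uniform distribution is at least $1/4$. □

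## 6 Learning with Other Closure Operations

We now show that Observation 14 describes the only operations for which small covers do not help. Two further cases must be treated. Sets closed under the three-argument majority operation are those defined by 2-CNF formulas. Nonempty sets closed under $x\oplus y\oplus z$ are the affine subspaces over $\mathrm{GF}(2)$. We write $\mathrm{cov}_{\mathrm{maj}}$ and $\mathrm{cov}_\oplus$ for the two cover numbers.

**Theorem 15** *The concepts with $\mathrm{cov}_{\mathrm{maj}}(f)\le m$ are PAC-memb learnable in time $(m\log n)^{O(\log n)}$.*

**Proof:** Modify Predict so that a triple belongs to $E$ when the majority of its three examples is positive. Corollary 5 holds with the same proof. The answer now depends on $u$ only through the values $f(\mathrm{maj}(u,p,p'))$ for pairs of helpers $p,p'$. In this proof let $t=60m^2$ and $\alpha=1/(10t^2)$.

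We fit a set $X$ whose members agree outside a set $V$ of coordinates. If $V$ is empty, a constant suffices. Otherwise we use Lemma 6, so let $\mu$ be a distribution on $X$. For $p\in X$, let $B_p$ be the Hamming ball of radius $|V|/3$ about the example obtained from $p$ by complementing the coordinates in $V$. Call two examples *far* if they differ in more than $2|V|/3$ places. Every member of $X$ that is far from $p$ lies in $B_p$, and no two members of $B_p$ are far.

If some $B_p$ has probability at least $\alpha$, let $\mu'$ be $\mu$ conditioned on that ball, and output 0 outside the ball. Otherwise let $\mu'=\mu$. Draw $t-1$ helpers from $\mu'$, together with an insertion position. In either case, the probability that some two helpers are far is at most $t^2\alpha=1/10$. The expected error of Predict under $\mu'$ is at most $1/10$, so its error exceeds $1/4$ with probability at most $2/5$. Hence after an expected two attempts at most, we have helpers of which no two are far, and with which Predict has error at most $1/4$.

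For each pair of helpers $p,p'$, the examples $\mathrm{maj}(x,p,p')$ with $x\in X$ agree outside the at most $2|V|/3$ coordinates where $p$ and $p'$ differ. Fit these examples recursively, and use the resulting hypotheses in place of the queries that involve $u$. This gives a function with advantage at least $\alpha/2$ under $\mu$. The recursion has depth $O(\log n)$, and each call makes $\mathrm{poly}(m)\ln N$ further calls. The theorem follows from Lemma 7. □

The affine case needs no queries. Its proof adapts the counting argument of Ehrenfeucht and Haussler [EH89] and the greedy construction of decision lists [Riv87, HSW90].

**Theorem 16** *For $m\ge2$, the concepts with $\mathrm{cov}_\oplus(f)\le m$ are PAC learnable in time $n^{O(\log^3m)}$.*

**Proof:** We claim that for every nonempty set $X$ there is a system of at most $d=O(\log^3m)$ affine equations whose solutions in $X$ form a nonempty set on which $f$ is constant.

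Start with $Y=X$. Let $A$ be the affine hull of $Y$, and call a set of the cover *active* if it meets $A$. If all the active sets have the same label, we are done. Otherwise, some active set $S$ contains at least a $1/m$ fraction of $A$. So $S\cap A=\pi^{-1}(0)$ for an affine surjection $\pi:A\to\mathrm{GF}(2)^c$ with $c\le\log_2m$.

Since $Y$ spans $A$, its image under $\pi$ contains $c+1$ affinely independent points. For each active set $S'$ with the label opposite to that of $S$, the image $\pi(S'\cap A)$ is an affine subspace missing 0. It therefore misses at least one of those points. Hence one of the points, say $b$, is missed by at least a $1/(c+1)$ fraction of these sets.

Add the $c$ equations $\pi(x)=b$, and replace $Y$ by the nonempty subset that satisfies them. The sets that missed $b$ are never active again. Each step thus removes at least a $1/(1+\log_2m)$ fraction of the active sets of one label. There are $O(\log^2m)$ steps, and the claim follows.

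The system is expressed by a single polynomial of degree at most $d$ over $\mathrm{GF}(2)$. So for any nonempty sample, some polynomial $P$ of degree at most $d$ is 1 on some example and 0 on all examples with the other label. Gaussian elimination finds one. We append to a decision list the rule that outputs the label of that example when $P(x)=1$, remove the examples the rule covers, and repeat.

Each round enlarges the space of polynomials of degree at most $d$ that vanish on the remaining sample. The list therefore has $n^{O(d)}$ rules, whatever the size of the sample, and the counting argument of Lemma 7 completes the proof. □

**Corollary 17** *Let $g$ be a fixed nonconstant boolean operation. The concepts with $\mathrm{cov}_g(f)\le m$ are PAC-memb learnable in time quasi-polynomial in $m$ and $n$ if and only if $g$ depends on at least two of its arguments.*

**Proof:** By Post's classification ([Pos41]; see also [Che09]), an operation that depends on at least two arguments generates, by composition and identification of variables, one of AND, OR, majority, and $x\oplus y\oplus z$. Every $g$-closed set is closed under the generated operation. The case of OR reduces to that of AND by complementing all the variables. Theorems 3, 15 and 16 thus give one direction, and Observation 14 gives the other. □

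## 7 Conclusions

We have shown that a teacher can be learned in quasi-polynomial time whenever each of its answers, including "don't know", is given on a union of few Horn theories. Table 1 summarizes the results.

| Covering sets | Closed under | Learning time | Source |
|---|---|---|---|
| Horn sets, or their duals | AND, or OR | $(m\log n)^{O(\log^5n)}$ | Theorem 3 |
| 2-CNF formulas | majority | $(m\log n)^{O(\log n)}$ | Theorem 15 |
| affine subspaces | $x\oplus y\oplus z$ | $n^{O(\log^3m)}$, no queries | Theorem 16 |
| arbitrary or complement-closed sets | identity, or negation | $\Omega(2^n)$ | Observation 14 |

Table 1: The complexity of PAC-memb learning a concept that is constant on each of $m$ sets covering the example space.

Our algorithms are not polynomial, they do not identify the target exactly, and they do not produce a cover. We list the corresponding open problems.

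- Can Theorem 3 be improved to time polynomial in $m$ and $n$? Lemma 4 already runs in polynomial time, so the loss comes entirely from iterating it.
- Does Theorem 3 hold in the exact model, with equivalence queries in place of random examples?
- Can one learn covers that mix the different kinds of sets in Table 1, for example Horn sets for one label and affine subspaces for another?
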